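\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\EE}{\mathbb{E}}
\allowdisplaybreaks

\title{The Capacity of Local Private Information Retrieval on Every Simple Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In local private information retrieval (PIR) on a graph, each edge carries a message that is stored at its two endpoints, and the identity of the desired message has to be hidden only from the servers that store it. We determine the capacity of this problem for every simple graph, with non-colluding servers, messages of equal length and a uniformly distributed desired index. The capacity is the number of edges divided by the value of a fractional covering linear program, and can be computed in polynomial time. A linear scheme with deterministic queries attains it, and the converse holds for all schemes, linear or not. The reciprocal of the capacity is within $2$ of the average of $2\sqrt{\min\{\deg(i),\deg(j)\}}$ over the edges $\{i,j\}$. For a regular or edge-transitive graph with minimum degree $\delta$, it is exactly $\min_{t\in[\delta]}(\delta/t+t-1)$. Thus, the complete graph on $N$ vertices has capacity asymptotic to $1/(2\sqrt N)$, where the previous upper bound was $1/2$. The converse adapts a conditional sampling argument from exact-repair regenerating codes, and couples two such arguments across each edge. For $r$-multigraphs, we give a general upper bound, and find the exact capacity of complete, cyclic and path multigraphs for every $r$.
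\end{abstract}

\section{Introduction}
In private information retrieval (PIR), a user obtains one message from a collection of servers, none of which may learn which message was requested \cite{chor}. For long messages, the efficiency of a scheme is measured by its rate, which is the message length divided by the download. The best rate is called the capacity, and it is known when every server stores every message \cite{SJ17}. In graph-based storage \cite{RTY20,BU19}, the servers are the vertices of a graph, and each message is stored only at the two ends of an edge. The PIR capacity of this model has been studied for many graphs and multigraphs, e.g., in \cite{SGT23,KMMTU26}. On paths, cycles, stars and complete graphs, it tends to zero as the graph grows.

Meel, Nomeir and Ulukus \cite{MNUconf,MNU} introduced \emph{local PIR}, in which privacy is required against a server only when that server stores the desired message. They gave schemes for edge-transitive, bipartite and general graphs, and determined the capacity of stars, cycles, and paths with an odd number of vertices. For other graphs, their converse is the bound $1/2$ when all degrees are at least two, together with a bound for even paths. On the complete graph with $N$ vertices, this leaves the capacity between about $1/(2\sqrt N)$ and $1/2$. They also left gaps for cyclic and path multigraphs. The subsequent work \cite{NMU} treats more general privacy requirements, and records that even paths remain unresolved under local privacy. We know of no stronger bounds for local PIR on these graphs.

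Our approach is related to exact-repair regenerating codes. The $t$-sums used in \cite{MNU} have the same form as the parity checks of layered codes \cite{layered}. When a failed node is repaired from all the other nodes and any $n-1$ of the $n$ nodes determine the file, layered codes are optimal. This was shown for linear codes by Prakash and Krishnan \cite{PK15} and by Duursma \cite{Duursma}, and recently for all codes by Tian \cite{Tian26}, using conditional copies of random variables in the manner of \cite{ZY98}. That theorem does not directly apply to local PIR, for three reasons. A message is decoded from the answers of two servers, neither of which need determine any part of it. A common neighbor of these servers can help both with a single coded symbol. Finally, in an irregular graph, the edges have to be weighted differently.

In this work, we determine the local PIR capacity of every simple graph. It is given by a linear program that covers the edges fractionally by stars, where a star with $t$ edges centered at server $n$ costs $\deg(n)+t(t-1)$. The scheme extends the $t$-sum scheme of \cite{MNU} by letting each server choose its own sums. The main contribution is the converse. We first put the argument of \cite{Tian26} in a form that gives a separate bound for each message (Lemmas~\ref{lem:budget} and~\ref{lem:helpers}). We then show that the auxiliary variables of two adjacent servers can be coupled so that a common neighbor is charged only once (Lemma~\ref{lem:glue}), and we combine the resulting inequalities using the dual linear program. We derive closed forms for regular graphs, edge-transitive graphs, paths and wheels. We also find the capacity of complete, cyclic and path multigraphs. For other multigraphs, we prove only an upper bound.

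Section~\ref{sec:model} gives the model, examples and definitions. Section~\ref{sec:results} states the results for simple graphs. Their lower and upper bounds are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}, respectively. Section~\ref{sec:multi} treats multigraphs, and Section~\ref{sec:conclusion} concludes.

\textbf{Notations:} We write $[n]=\{1,\ldots,n\}$ and $x^+=\max\{x,0\}$. Inequalities in subscripts denote tuples, e.g., $X_{>g}=(X_h)_{h>g}$ and $T_{<g,<\ell}=(T_{h,s})_{h<g,\,s<\ell}$. Entropies are in $q$-ary units. The path, cycle, complete graph and wheel on $N$ vertices are $\mathbf P_N$, $\mathbf C_N$, $\mathbf K_N$ and $\mathbf W_N$.

\section{System Model and Preliminaries}\label{sec:model}

\subsection{Problem Setting: Simple Graphs}
We use the model of \cite{MNU}. Let $G=(V,E)$ be a simple graph with $V=[N]$, $K=|E|\ge1$ edges and no isolated vertices. It need not be connected. Let $\cI_n$ be the set of edges at $n$, and let $d_n=|\cI_n|$. The messages $W_e$, $e\in E$, are independent and uniform on $\mathbb F_q^L$. Server $n$ stores $\cW_n=(W_e)_{e\in\cI_n}$.

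The desired index $\theta$ is uniform on $E$. When $\theta=e$, the user sends $Q_n^{[e]}$ to server $n$. The tuple $\cQ=(Q_n^{[e]})_{n,e}$, the index $\theta$ and the messages are mutually independent. All alphabets are finite. Server $n$ returns
\begin{align}
A_n^{[e]}=\varphi_n(Q_n^{[e]},\cW_n)
\end{align}
for a fixed function $\varphi_n$, and both the query and the answer may be empty. Decodability means that
\begin{align}\label{eq:decode}
H(W_e\mid A_1^{[e]},\ldots,A_N^{[e]},\cQ)=0,\qquad e\in E.
\end{align}
Local privacy is the condition $I(\theta;Q_n^{[\theta]}\mid\theta\in\cI_n)=0$ for every $n$. Equivalently, there is a distribution $\mu_n$ such that
\begin{align}\label{eq:privacy}
Q_n^{[e]}\sim\mu_n\qquad\text{for all } e\in\cI_n.
\end{align}
The download for index $e$ and the rate of the scheme are
\begin{align}
D_e=\sum_{n=1}^N H(A_n^{[e]}),\qquad R=\frac{KL}{\sum_{e\in E}D_e}.
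\end{align}
The capacity $C(G)$ is the supremum of $R$ over all $L$ and all schemes. Our converses remain valid if $H(A_n^{[e]})$ is replaced by the smaller quantity $H(A_n^{[e]}\mid\cQ)$, and our schemes have answers of fixed length.

\subsection{Motivating Examples}

\begin{example}[Path Graph]
Let the edges of $\mathbf P_4$ carry single symbols $a,b,c$, in this order. To retrieve $a$, download $a$ from server~1 and $b$ from server~2. To retrieve $b$, download $b$ from server~2. To retrieve $c$, download $c$ from server~4. Server~2 sees the same query for $a$ and $b$, and server~3 is never queried. The rate is $3/4$, compared with $3/5$ in \cite{MNU}.
\end{example}

\begin{example}[Wheel Graph]\label{ex:wheel}
Orient the rim of $\mathbf W_N$, $N\geq4$, cyclically, and let $L=1$. Whenever a rim server stores the desired message, ask it for the sum of the messages on its spoke and on its outgoing rim edge. To retrieve a spoke message, also download that rim message from the next rim server. To retrieve a rim message, also download the interfering spoke message from the hub. The hub is never queried when it stores the desired message, so the scheme is locally private. A spoke costs two symbols and a rim edge costs three, so the rate is $2/5$ for every $N$.
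\end{example}

\subsection{Definitions}
In both examples, each server has a fixed list of sums. A sum of $t$ symbols at server $n$ is downloaded for each of the $d_n$ indices in $\cI_n$. It is useful for $t$ of them, and each use needs $t-1$ further symbols. Its total cost is therefore $d_n+t(t-1)$. We include a parameter $c\ge1$ for later use with multigraphs.

\begin{definition}[Covers]
A cover of $G$ assigns a weight $y_{n,S}\ge0$ to each server $n$ and each nonempty $S\subseteq\cI_n$, such that
\begin{align}\label{eq:cover}
\sum_{n\in e}\ \sum_{S:\,e\in S\subseteq \cI_n}y_{n,S}\ge1,\qquad e\in E.
\end{align}
We define $\Lambda_c(G)$ as the minimum over all covers of the cost
\begin{align}
\sum_{n,S}\bigl(c\,d_n+|S|(|S|-1)\bigr)\,y_{n,S},
\end{align}
and write $\Lambda(G)=\Lambda_1(G)$.
\end{definition}

\begin{definition}[Prices]
A vector $(p_e)_{e\in E}$ of nonnegative numbers is a $c$-feasible price vector if
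\begin{align}\label{eq:price}
\sum_{e\in S}p_e\le c\,d_n+|S|(|S|-1)\qquad\text{for all } n\in V,\ S\subseteq\cI_n .
\end{align}
\end{definition}

By linear programming duality, $\Lambda_c(G)$ is the maximum of $\sum_ep_e$ over the $c$-feasible price vectors. Finally, for an integer $d\geq1$, let
\begin{align}
\psi(d)=\min_{t\in[d]}\Bigl(\frac dt+t-1\Bigr).
\end{align}
Allowing $t>d$ does not change the minimum, so $\psi$ is strictly increasing. The inequality of arithmetic and geometric means and the choice $t=\lceil\sqrt d\,\rceil$ give
\begin{align}\label{eq:psi}
2\sqrt d-1\le\psi(d)\le2\sqrt d .
\end{align}

\section{Main Results for Simple Graphs}\label{sec:results}

\begin{theorem}\label{thm:main}
The local PIR capacity of every simple graph $G$ is
\begin{align}
C(G)=\frac{K}{\Lambda(G)}.
\end{align}
It is attained over every field by a linear scheme with deterministic queries.
\end{theorem}

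The achievability is proved in Section~\ref{sec:scheme}, and the converse in Section~\ref{sec:converse}.

\begin{remark}
For given $n$ and $|S|$, it suffices to check \eqref{eq:price} on the $|S|$ largest prices at $n$. A violated constraint can thus be found by sorting, and $C(G)$ can be computed in polynomial time by the ellipsoid method \cite{GLS81}.
\end{remark}

The next theorem shows that the degrees at the ends of the edges nearly determine the capacity.

\begin{theorem}\label{thm:degree}
For a simple graph $G$, let $\bar\psi(G)=\frac1K\sum_{\{i,j\}\in E}\psi(\min\{d_i,d_j\})$. Then,
\begin{align}
\bar\psi(G)\le\frac1{C(G)}\le\bar\psi(G)+2 .
\end{align}
In particular, by \eqref{eq:psi}, $1/C(G)$ is within $2$ of $\frac2K\sum_{\{i,j\}\in E}\sqrt{\min\{d_i,d_j\}}$.
\end{theorem}

\begin{corollary}\label{cor:families}
The following capacities hold.
\begin{enumerate}
\item If $G$ is regular or edge-transitive, with minimum degree $\delta$, then $C(G)=1/\psi(\delta)$. In particular,
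\begin{align}
C(\mathbf K_N)=\frac1{\psi(N-1)},\qquad C(\mathbf K_{N_1,N_2})=\frac1{\psi(\min\{N_1,N_2\})}.
\end{align}
\item For every $N\ge3$, $C(\mathbf P_N)=\frac{N-1}{2N-4}$.
\item For every $N\ge4$, $C(\mathbf W_N)=\frac25$.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:degree} and Corollary~\ref{cor:families} are proved in Sections~\ref{sec:covers} and~\ref{sec:prices}. Table~\ref{tab:compare} compares them with the earlier bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c||c|}
\hline
\textbf{Graph} ($N\geq4$) & \textbf{Rate in \cite{MNU}} & \textbf{Upper bound in \cite{MNU}} & \textbf{Capacity}\\
\hline
$\mathbf P_N$, $N$ even & $\frac{N-1}{2N-3}$ & $\frac{N-1}{2N-4}$ & $\frac{N-1}{2N-4}$\\
\hline
$\mathbf K_N$ & $1/\psi(N-1)$ & $1/2$ & $1/\psi(N-1)$\\
\hline
$\mathbf K_{\frac N2,\frac N2}$ & $1/\psi(N/2)$ & $1/2$ & $1/\psi(N/2)$\\
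\hline
$\mathbf W_N$ & $\Omega(1/\sqrt N)$ & $1/2$ & $2/5$\\
\hline
\end{tabular}
\caption{Earlier bounds and exact local PIR capacities.}
\label{tab:compare}
\end{table}

\begin{remark}
Corollary~\ref{cor:families} shows that the rate of \cite[Theorem~2]{MNU} is optimal for regular edge-transitive graphs. It is strictly below capacity for irregular edge-transitive graphs, because it takes a positive fraction of each message from the endpoint of larger degree.
\end{remark}

\begin{remark}
The bound $1/C(G)\geq\bar\psi(G)$ can be strict. Take two adjacent vertices of degree three, each joined to two leaves. Covering each edge alone at an endpoint of smallest degree costs $7$. The prices $3$ on the central edge and $1$ on the other edges are $1$-feasible and also sum to $7$. Hence, $1/C(G)=7/5$, whereas $\bar\psi(G)=13/10$.
\end{remark}

\section{Proofs of Capacity Lower Bounds}\label{sec:lower}

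\subsection{Achievability of Theorem~\ref{thm:main}}\label{sec:scheme}
Take a rational cover of cost $\Lambda(G)$. We may assume equality in \eqref{eq:cover}. Indeed, if $e$ is covered in excess, we move weight from pairs $(n,S)$ with $e\in S$ to the pairs $(n,S\setminus\{e\})$, discarding it if the latter set is empty. This does not raise the cost or affect any other edge.

Choose $L$ so that all $Ly_{n,S}$ are integers, and create $Ly_{n,S}$ \emph{blocks} of type $(n,S)$. Each edge $e$ belongs to exactly $L$ blocks. Label the symbols of $W_e$ by these blocks, as $W_e(\beta)$. A block $\beta$ of type $(n,S)$ defines the sum $\sum_{f\in S}W_f(\beta)$, which server $n$ can compute.

To retrieve $W_e$, $e=\{i,j\}$, the user asks each of the servers $i$ and $j$ for the sums of all its blocks. Further, for each block $\beta$ of type $(n,S)$ with $e\in S$, and each $f\in S\setminus\{e\}$, the user downloads $W_f(\beta)$ from the endpoint of $f$ other than $n$. As $G$ is simple, this endpoint is neither $i$ nor $j$. Subtraction gives $W_e(\beta)$ for every block containing $e$, so $W_e$ is decoded.

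Server $n$ receives the same query for all $e\in\cI_n$, which gives \eqref{eq:privacy}. Summed over all desired indices, a block of type $(n,S)$ causes $d_n+|S|(|S|-1)$ symbols to be downloaded. Therefore, $\sum_eD_e\le L\Lambda(G)$.

\subsection{Lower Bounds in Theorem~\ref{thm:degree} and Corollary~\ref{cor:families}}\label{sec:covers}
For Theorem~\ref{thm:degree}, assign each edge to an endpoint of smallest degree. Let $O_n$ be the set of edges assigned to $n$, let $o=|O_n|$, and let $t$ attain the minimum in $\psi(d_n)$. If $o\ge t$, give weight $1/\binom{o-1}{t-1}$ to every $t$-subset of $O_n$. These weights cover $O_n$ and sum to $o/t$, so they cost $o\,\psi(d_n)$. If $1\le o<t$, give weight $1$ to $O_n$, at cost $d_n+o(o-1)\le d_n+o\,\psi(d_n)$. Since $\sum_nd_n=2K$, we obtain $\Lambda(G)\le K\bar\psi(G)+2K$.

If $G$ is regular or edge-transitive, all edges have the same number $k\in\{1,2\}$ of endpoints of degree $\delta$. Let $t$ attain the minimum in $\psi(\delta)$. At each vertex of degree $\delta$, give weight $1/\bigl(k\binom{\delta-1}{t-1}\bigr)$ to every set of $t$ edges. Each edge is covered with total weight $1$, and the cost is $K\psi(\delta)$.

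For $\mathbf P_N$, cover each of the two end edges alone at its leaf, at cost $1$. Cover each of the other $N-3$ edges alone at either endpoint, at cost $2$. The total is $2N-4$. For $\mathbf W_N$, use Example~\ref{ex:wheel}.

\section{Proofs of Capacity Upper Bounds}\label{sec:upper}
We begin with three lemmas that do not involve the graph. A \emph{system} $(X_1,\ldots,X_d;\varphi)$ consists of independent finite random variables, called coordinates, and a function $\varphi$ of them. Write $A=\varphi(X_1,\ldots,X_d)$.

For $g\in[d]$ and $\ell\ge1$, we define a randomized procedure $\Gamma_{g,\ell}$ by recursion on $\ell$. Its input is a value $x$ of $X_g$, and it acts as follows.
\begin{enumerate}
\item For each $h\ne g$, draw a fresh independent sample $\tilde X_h$ from the distribution of $X_h$.
\item For each $h<g$ and each $1\le s<\ell$, call $\Gamma_{h,s}$ on input $\tilde X_h$, with fresh randomness.
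\item Output $\varphi(\tilde X_{<g},x,\tilde X_{>g})$, the samples $\tilde X_{>g}$, and all outputs of step~2.
\end{enumerate}
Let $T_{g,\ell}$ be the output of $\Gamma_{g,\ell}$ on input $X_g$, with independent randomness for different pairs $(g,\ell)$. Define
\begin{align}
U_{g,\ell}=(A,\ X_{>g},\ T_{<g,<\ell}).
\end{align}
The construction has two properties.
\begin{itemize}
\item[(P1)] The rows $(X_g,T_{g,1},T_{g,2},\ldots)$, $g\in[d]$, are mutually independent.
\item[(P2)] The triples $(X_g,T_{g,<\ell},T_{g,\ell})$ and $(X_g,T_{g,<\ell},U_{g,\ell})$ have the same distribution.
\end{itemize}
Property (P1) is immediate. For (P2), note that $U_{g,\ell}$ is computed from $X_g$ and the other rows exactly as $T_{g,\ell}$ is computed from $X_g$ and fresh copies of those rows.

Thus, $T_{g,\ell}$ is a conditional copy of $U_{g,\ell}$ given $X_g$. The first two lemmas adapt \cite[Lemmas~1 and~2]{Tian26}, which build on the ordered repair bound of \cite{Duursma}. In \cite{Tian26}, each round samples from the posterior distribution left by the previous rounds. Here, every sample comes from the original distribution, which is what makes the coupling in Lemma~\ref{lem:glue} possible.

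\begin{lemma}\label{lem:budget}
For every $\ell\ge1$,
\begin{align}
I(X_g;T_{g,\ell})\le H(A)\quad\text{for all } g,\qquad\qquad \sum_{g=1}^dI(X_g;T_{g,\ell})\le\ell H(A).
\end{align}
\end{lemma}

\begin{proof}
By (P2) and (P1),
$I(X_g;T_{g,\ell})=I(X_g;A\mid X_{>g},T_{<g,<\ell})\le H(A)$.
Next, for each $s\geq1$,
\begin{align}
I(X_g;T_{g,s}\mid T_{g,<s})&=I(X_g;A,X_{>g},T_{<g,<s}\mid T_{g,<s})\\
&=I(X_g;A\mid X_{>g},T_{\le g,<s})\\
&=I(X_g;A\mid X_{>g},T_{\le d,<s}).
\end{align}
The first two equalities use (P2) and (P1), respectively. The third holds because, given $X_{>g}$, the tuple $T_{>g,<s}$ is independent of $(X_{\le g},T_{\le g,<s},A)$. By the chain rule, the sum over $g$ is $I(X_{\le d};A\mid T_{\le d,<s})\le H(A)$. Now sum over $s\le\ell$, and use $I(X_g;T_{g,\ell})\le I(X_g;T_{g,\le\ell})$.
\end{proof}

\begin{lemma}\label{lem:helpers}
Fix $z\in[d]$. For $g\ne z$, let $Y_g$ be a function of $X_g$. Let $M$ be a function of $X_z$ that is also determined by $A$ and $(Y_g)_{g\ne z}$. Then,
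\begin{align}
\sum_{\ell\ge1}H(M\mid T_{z,\ell})\le\sum_{g<z}H(Y_g).
\end{align}
\end{lemma}

\begin{proof}
The pair $(U_{z,\ell},Y_{<z})$ determines $M$. Hence, by (P2),
\begin{align}
H(M\mid T_{z,\ell})&=I(Y_{<z};M\mid A,X_{>z},T_{<z,<\ell})\\
&\le I(Y_{<z};A,X_{\ge z}\mid T_{<z,<\ell})\\
&=\sum_{g<z}I(Y_g;A,X_{\ge z}\mid Y_{g+1},\ldots,Y_{z-1},T_{<z,<\ell})\\
&\le\sum_{g<z}I(Y_g;A,X_{>g},T_{<g,<\ell},T_{>g,<\ell}\mid T_{g,<\ell})\label{eq:h1}\\
&=\sum_{g<z}I(Y_g;U_{g,\ell}\mid T_{g,<\ell})\label{eq:h2}\\
&=\sum_{g<z}I(Y_g;T_{g,\ell}\mid T_{g,<\ell}).\label{eq:h3}
\end{align}
In \eqref{eq:h1}, all conditioning variables other than $T_{g,<\ell}$ are moved into the second argument, and $X_{>g}$ determines $Y_{g+1},\ldots,Y_{z-1}$. In \eqref{eq:h2}, we drop $T_{>g,<\ell}$, which is independent of all the other variables given $X_{>g}$. Equality \eqref{eq:h3} is (P2). By the chain rule, the sum over $\ell$ of the $g$th term in \eqref{eq:h3} is at most $H(Y_g)$.
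\end{proof}

Now consider two systems $(X_1,\ldots,X_d;\varphi)$ and $(X'_1,\ldots,X'_d;\varphi')$ that share one coordinate, $X_z=X'_z=Z$. Assume that $Z$ and the other $2(d-1)$ coordinates are mutually independent. The \emph{glued system} has coordinates $\hat X_z=Z$ and $\hat X_g=(X_g,X'_g)$ for $g\ne z$, and function $\hat\varphi=(\varphi,\varphi')$. Denote the auxiliary variables of the three systems by $T$, $T'$ and $\hat T$.

\begin{lemma}\label{lem:glue}
Let $F$ be any function of $Z$, and put $x=I(Z;T_{z,\ell}\mid F)+I(Z;T'_{z,\ell}\mid F)$. Then,
\begin{align}
\frac x2\le I(Z;\hat T_{z,\ell}\mid F)\le x.
\end{align}
\end{lemma}

\begin{proof}
A run of the procedure $\hat\Gamma_{z,\ell}$ of the glued system is a finite tree of calls, whose shape depends only on $z$ and $\ell$. Let $\Omega$ list all samples of coordinate $z$ drawn in this tree. Every other sample is a pair with independent components. Let $\Xi$ list the first components and $\Xi'$ the second components. Then, $Z,\Omega,\Xi,\Xi'$ are mutually independent.

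Deleting the second component of every sampled pair and of every value of $\hat\varphi$, while keeping the samples of coordinate $z$, turns the run into a run of $\Gamma_{z,\ell}$. Its output $B$ is a function of $(Z,\Omega,\Xi)$, and $(Z,B)$ is distributed as $(Z,T_{z,\ell})$. Deleting the first components gives, in the same way, a function $B'$ of $(Z,\Omega,\Xi')$ such that $(Z,B')$ is distributed as $(Z,T'_{z,\ell})$. The pair $(B,B')$ and $\hat T_{z,\ell}$ determine each other. The lower bound follows, as $I(Z;B,B'\mid F)$ is at least each of $I(Z;B\mid F)$ and $I(Z;B'\mid F)$.

For the upper bound, we show that $\Omega$ can be read from $B$, and also from $B'$. The root call does not sample coordinate $z$. Every other call has an index $h<z$, so its sample of coordinate $z$ is part of its output by step~3. That output is included in the output of the root, as claimed.

Moreover, $\Omega$ is independent of $Z$, and $B,B'$ are independent given $(Z,\Omega)$. Therefore,
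\begin{align}
I(Z;B,B'\mid F)&=I(Z;B,B'\mid F,\Omega)\\
&=H(B,B'\mid F,\Omega)-H(B\mid Z,\Omega)-H(B'\mid Z,\Omega)\\
&\le I(Z;B\mid F,\Omega)+I(Z;B'\mid F,\Omega)\\
&=I(Z;B\mid F)+I(Z;B'\mid F)=x.\qedhere
\end{align}
\end{proof}

\subsection{Converse of Theorem~\ref{thm:main}}\label{sec:converse}
Fix a local PIR scheme. Write $W_{nm}$ for the message on $\{n,m\}$, and let it be a constant if $\{n,m\}\notin E$. For a server $n$, a query value $\kappa$ and an ordering $\pi=(m_1,\ldots,m_{N-1})$ of $V\setminus\{n\}$, consider the system
\begin{align}
\Sigma(n,\kappa,\pi)=\bigl(W_{nm_1},\ldots,W_{nm_{N-1}};\ \varphi_n(\kappa,\cdot)\bigr).
\end{align}
For $e=\{n,m_g\}\in E$, denote its variable $T_{g,\ell}$ by $T^{n,\kappa,\pi}_{e,\ell}$. Define
\begin{align}\label{eq:au}
a_n=\EE_\kappa\, H\bigl(\varphi_n(\kappa,\cW_n)\bigr),\qquad u_{n,e,\ell}=\EE_{\kappa,\pi}\,I\bigl(W_e;T^{n,\kappa,\pi}_{e,\ell}\bigr).
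\end{align}
Here, the information quantities are evaluated for fixed $\kappa$ and $\pi$, and then averaged over $\kappa\sim\mu_n$ and an independent uniform $\pi$. Lemma~\ref{lem:budget} gives
\begin{align}\label{eq:budget}
0\le u_{n,e,\ell}\le a_n,\qquad\sum_{e\in\cI_n}u_{n,e,\ell}\le\ell a_n .
\end{align}
For $e=\{i,j\}$, let $b_e=\sum_{m\notin e}H(A_m^{[e]}\mid\cQ)$. By \eqref{eq:privacy},
\begin{align}\label{eq:split}
D_e\ge a_i+a_j+b_e.
\end{align}

\begin{lemma}\label{lem:edge}
For every edge $e=\{i,j\}$, we have $b_e\ge2\sum_{\ell\ge1}(L-u_{i,e,\ell}-u_{j,e,\ell})^+$.
\end{lemma}

\begin{proof}
Let $\rho$ be a uniform ordering of $(V\setminus e)\cup\{*\}$, independent of everything else, and let $z$ be the position of $*$. Replacing $*$ by $j$ gives an ordering $\pi_i$ of $V\setminus\{i\}$. Replacing $*$ by $i$ gives an ordering $\pi_j$ of $V\setminus\{j\}$. Both are uniform.

Fix the values of $\cQ$ and $\rho$, and glue $\Sigma(i,Q_i^{[e]},\pi_i)$ and $\Sigma(j,Q_j^{[e]},\pi_j)$. In the glued system, coordinate $z$ is $W_e$, the coordinate in the position of $m\notin e$ is $(W_{im},W_{jm})$, and the function value is $(A_i^{[e]},A_j^{[e]})$.

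Let $\cF$ consist of the messages on the edges disjoint from $e$. It is independent of the glued system. Once the value of $\cF$ is fixed, $A_m^{[e]}$ is a function of $(W_{im},W_{jm})$ for each $m\notin e$. By \eqref{eq:decode}, Lemma~\ref{lem:helpers} applies with these answers as the $Y_g$, and with $M=W_e$. It bounds $\sum_\ell H(W_e\mid\hat T_{z,\ell})$, which does not depend on the value of $\cF$, by the sum of the entropies of the answers of the servers that precede $*$.

Each $m\notin e$ precedes $*$ with probability $1/2$. Put $\eta_\ell=\EE_{\cQ,\rho}H(W_e\mid\hat T_{z,\ell})$. Averaging over $\cF$, $\cQ$ and $\rho$ gives
\begin{align}\label{eq:eta}
\sum_{\ell\ge1}\eta_\ell\le\frac12\sum_{m\notin e}H(A_m^{[e]}\mid\cQ,\cF)\le\frac{b_e}2 .
\end{align}
By \eqref{eq:privacy}, the pair $(Q_i^{[e]},\pi_i)$ has the distribution used for server $i$ in \eqref{eq:au}, and likewise for $j$. Averaging the upper bound of Lemma~\ref{lem:glue}, with $F$ constant, thus gives $L-\eta_\ell\le u_{i,e,\ell}+u_{j,e,\ell}$. Since also $\eta_\ell\ge0$, the lemma follows.
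\end{proof}

By \eqref{eq:split} and Lemma~\ref{lem:edge}, the next lemma applies with $c=1$. It yields $\sum_eD_e\ge L\Lambda(G)$, which completes the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:pricing}
Let $c\ge1$. Suppose that numbers $a_n$, $u_{n,e,\ell}$ and $D_e$ satisfy \eqref{eq:budget} and
\begin{align}\label{eq:edgebound}
D_e\ge a_i+a_j+2\sum_{\ell\ge1}\Bigl(L-\frac{u_{i,e,\ell}+u_{j,e,\ell}}c\Bigr)^+,\qquad e=\{i,j\}\in E.
\end{align}
Then, $\sum_eD_e\ge L\Lambda_c(G)$.
\end{lemma}

\begin{proof}
Let $(p_e)$ be a $c$-feasible price vector, and put $\lambda_{e,\ell}=\min\{2,(p_e-2(\ell-1))^+\}$. Only finitely many of these numbers are nonzero, and
\begin{align}\label{eq:tail}
\sum_{\ell\ge s}\lambda_{e,\ell}=(p_e-2(s-1))^+,\qquad s\geq1.
\end{align}
We have $2x^+\ge\lambda x$ for $\lambda\in[0,2]$ and all real $x$. Summing \eqref{eq:edgebound} over the edges therefore gives
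\begin{align}\label{eq:sum}
\sum_eD_e\ge L\sum_ep_e+\sum_n\Bigl(d_na_n-\frac1c\sum_{\ell\ge1}\sum_{e\in\cI_n}\lambda_{e,\ell}u_{n,e,\ell}\Bigr).
\end{align}
Fix $n$, and list $\cI_n$ as $e_1,\ldots,e_{d_n}$ in nonincreasing order of price. For each $\ell$, the sequence $\lambda_{e_s,\ell}$ is nonincreasing in $s$. Under the constraints \eqref{eq:budget}, the inner sum is largest when the first $\min\{\ell,d_n\}$ of the numbers $u_{n,e_s,\ell}$ equal $a_n$ and the others vanish. Hence, by \eqref{eq:tail},
\begin{align}
\sum_{\ell\ge1}\sum_{e\in\cI_n}\lambda_{e,\ell}u_{n,e,\ell}\le a_n\sum_{s=1}^{d_n}\sum_{\ell\ge s}\lambda_{e_s,\ell}=a_n\sum_{s=1}^{d_n}\bigl(p_{e_s}-2(s-1)\bigr)^+ .
\end{align}
The positive terms of the last sum are those with $s\le t$, for some $t\ge0$. That sum equals $\sum_{s\le t}p_{e_s}-t(t-1)$, which is at most $c\,d_n$ by \eqref{eq:price}. Every term of the sum over $n$ in \eqref{eq:sum} is therefore nonnegative. Maximizing over the prices finishes the proof.
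\end{proof}

\subsection{Upper Bounds in Theorem~\ref{thm:degree} and Corollary~\ref{cor:families}}\label{sec:prices}
Give the edge $\{i,j\}$ the price $\psi(\min\{d_i,d_j\})$. As $\psi$ is increasing, any $s$ edges at server $n$ have total price at most $s\,\psi(d_n)\le d_n+s(s-1)$. The prices are thus $1$-feasible, and $\Lambda(G)\ge K\bar\psi(G)$.

In particular, $\Lambda(G)\ge K\psi(\delta)$ for every graph with minimum degree $\delta$. This proves the converse for regular and edge-transitive graphs. It also covers wheels, since $\psi(3)=5/2$. For $\mathbf P_N$, we have $K\bar\psi=2\psi(1)+(N-3)\psi(2)=2N-4$.

\section{Generalizing to Multigraphs}\label{sec:multi}

\subsection{Problem Setting}
In the $r$-multigraph $G^{(r)}$, each of the $K$ edges of the simple graph $G$ carries $r$ independent messages of length $L$. We now write $W_e=(W_{e,1},\ldots,W_{e,r})$, and $W_{e,J}=(W_{e,s})_{s\in J}$ for $J\subseteq[r]$. The degrees $d_n$ and the sets $\cI_n$ still refer to $G$. The desired index $(e,\tau)$ is uniform on $E\times[r]$. Local privacy requires $Q_n^{[e,\tau]}\sim\mu_n$ for all $e\in\cI_n$ and all $\tau$. The rate is $rKL/\sum_{e,\tau}D_{e,\tau}$. We put
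\begin{align}
c_r=2-2^{1-r},\qquad r\ge0.
\end{align}
For $r\geq1$, this is the reciprocal of the PIR capacity with two servers and $r$ messages \cite{SJ17}.

\subsection{Results}

\begin{theorem}\label{thm:multi}
For every simple graph $G$ and every $r\ge1$, we have $C(G^{(r)})\le K/\Lambda_{c_r}(G)$.
\end{theorem}

\begin{theorem}\label{thm:complete}
For all $N\ge2$ and $r\ge1$,
\begin{align}
\frac1{C(\mathbf K_N^{(r)})}=\min_{t\in[N-1]}\Bigl(\frac{c_r(N-1)}t+t-1\Bigr).
\end{align}
\end{theorem}

\begin{remark}
The rate obtained for $\mathbf K_N^{(r)}$ in \cite{MNU} is $1/(c_r\psi(N-1))$. The capacity exceeds it by a factor that tends to $\sqrt{c_r}$ as $N\to\infty$. The gain comes from common neighbors, which cancel interference at both ends of an edge with one symbol. By Theorem~\ref{thm:main}, this device gives no gain when $r=1$.
\end{remark}

\begin{theorem}\label{thm:cyclepath}
For every $r\ge1$,
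\begin{align}
C(\mathbf C_N^{(r)})=\frac1{2c_r}\quad(N\ge4),\qquad\qquad C(\mathbf P_N^{(r)})=\frac{N-1}{2c_r(N-1)-2}\quad(N\ge3).
\end{align}
\end{theorem}

\begin{remark}
It is shown in \cite[Theorem~10]{MNU} that $1/(2c_r)\le C(\mathbf C_N^{(r)})\le1/(c_r+1)$. The lower bound is tight for $N\ge4$, while Theorem~\ref{thm:complete} shows that the upper bound is tight for $N=3$. For paths with $r\geq2$, the capacity lies strictly between the two bounds of \cite[Theorem~11]{MNU}. Theorem~\ref{thm:multi} is not tight in general, since it gives only $1/(c_r+1)$ for cycles.
\end{remark}

\subsection{Proofs}
The converses below use the recursion of Sun and Jafar \cite{SJ17}. The schemes use the two-server subset scheme of \cite{chor}, and its split into odd and even subsets as in \cite{TSC19}.

For a list $\mathbf J=(J_\nu)$ of subsets of $[r]$, indexed by symbol positions, put $W_e[\mathbf J](\nu)=\sum_{s\in J_\nu}W_{e,s}(\nu)$. Let $\mathbf J\triangle\tau$ be the list $(J_\nu\triangle\{\tau\})$. Then,
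\begin{align}\label{eq:xor}
W_e[\mathbf J](\nu)-W_e[\mathbf J\triangle\tau](\nu)=\pm W_{e,\tau}(\nu),
\end{align}
with a sign known to the user. If $\mathbf J$ lists all subsets of $[r]$ in uniformly random order, so does $\mathbf J\triangle\tau$. If $\mathbf J$ lists the subsets of odd size in uniformly random order, then $\mathbf J\triangle\tau$ lists those of even size in uniformly random order. The entry for an empty subset is zero and is not transmitted.

\subsubsection{Proof of Theorem~\ref{thm:multi}}
Define the systems $\Sigma(n,\kappa,\pi)$ and the numbers $a_n,u_{n,e,\ell}$ as in Section~\ref{sec:converse}, with the tuples $W_e$ as coordinates. Then, \eqref{eq:budget} holds as before.

Fix $e=\{i,j\}$. For each $\tau$, glue the two systems as in Lemma~\ref{lem:edge}, using the queries for $(e,\tau)$, and call the resulting auxiliary variables $\hat T^\tau$. Put
\begin{align}
\eta_{\tau,\ell}=\EE_{\cQ,\rho}H(W_{e,\tau}\mid\hat T^\tau_{z,\ell}),\qquad b_{e,\tau}=\sum_{m\notin e}H(A_m^{[e,\tau]}\mid\cQ).
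\end{align}
The proof of \eqref{eq:eta}, now with $M=W_{e,\tau}$, gives $\sum_\ell\eta_{\tau,\ell}\le b_{e,\tau}/2$.

For fixed $\ell$ and $J\subseteq[r]$, define
\begin{align}
x(J)=\sum_{n\in e}\EE_{\kappa,\pi}\,I\bigl(W_e;T^{n,\kappa,\pi}_{e,\ell}\mid W_{e,J}\bigr).
\end{align}
For $\tau\notin J$, local privacy and the two bounds of Lemma~\ref{lem:glue} give
\begin{align}
x(J)&\ge\EE_{\cQ,\rho}\,I(W_e;\hat T^\tau_{z,\ell}\mid W_{e,J})\\
&=\EE_{\cQ,\rho}\bigl[I(W_{e,\tau};\hat T^\tau_{z,\ell}\mid W_{e,J})+I(W_e;\hat T^\tau_{z,\ell}\mid W_{e,J\cup\{\tau\}})\bigr]\\
&\ge L-\eta_{\tau,\ell}+\tfrac12\,x(J\cup\{\tau\}).
\end{align}
Iterating along an ordering $\tau_1,\ldots,\tau_r$ of $[r]$ gives $x(\emptyset)\ge\sum_{s=1}^r2^{1-s}(L-\eta_{\tau_s,\ell})$. Averaging over all such orderings, we obtain
\begin{align}
u_{i,e,\ell}+u_{j,e,\ell}=x(\emptyset)\ge c_r\Bigl(L-\frac1r\sum_{\tau}\eta_{\tau,\ell}\Bigr).
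\end{align}
Since $D_{e,\tau}\ge a_i+a_j+b_{e,\tau}$ and $\eta_{\tau,\ell}\geq0$, the averages $D_e=\frac1r\sum_\tau D_{e,\tau}$ satisfy \eqref{eq:edgebound} with $c=c_r$. Lemma~\ref{lem:pricing} completes the proof.

\subsubsection{Proof of Theorem~\ref{thm:complete}}
Give every edge the price $\min_{t\in[N-1]}(c_r(N-1)/t+t-1)$. This vector is $c_r$-feasible, so Theorem~\ref{thm:multi} gives the converse.

For achievability, fix $t\in[N-1]$ and let $L=2^r\binom{N-2}{t-1}$. Split each message on an edge $f$ into segments of $2^r$ symbols, one for each $(t+1)$-set $B$ with $f\subseteq B\subseteq V$. Write $W_f^B$ for the $r$ segments on $f$ that belong to $B$.

To retrieve $W_{e,\tau}$, $e=\{i,j\}$, draw a uniformly ordered list $\mathbf J$ of all subsets of $[r]$, and put $\mathbf J'=\mathbf J\triangle\tau$. The user makes the following downloads.
\begin{itemize}
\item Server $i$ receives $\mathbf J$, and returns $\sum_{m\in B\setminus\{i\}}W^B_{im}[\mathbf J]$ for every $B\ni i$.
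\item Server $j$ receives $\mathbf J'$, and returns $\sum_{m\in B\setminus\{j\}}W^B_{jm}[\mathbf J']$ for every $B\ni j$.
\item Each server $m\notin e$ returns $W^B_{im}[\mathbf J]-W^B_{jm}[\mathbf J']$ for every $B\supseteq\{i,j,m\}$.
\end{itemize}
For $B\supseteq e$, subtracting the second and third kinds of answers from the first leaves $W_e^B[\mathbf J]-W_e^B[\mathbf J']$. By \eqref{eq:xor}, this gives the desired segment. A server that stores the desired message sees only a uniformly ordered list of all subsets, so the scheme is locally private. The number of downloaded symbols is
\begin{align}
2(2^r-1)\binom{N-1}t+2^r(t-1)\binom{N-2}{t-1}=L\Bigl(\frac{c_r(N-1)}t+t-1\Bigr).
\end{align}

\subsubsection{Proof of Theorem~\ref{thm:cyclepath}}
For achievability, let $L=2^{r-1}$. Designate one end of each edge as odd and the other as even, with the leaves as odd ends. A server that stores the desired message receives one independent list for each of its edges $f$. The list contains the subsets of odd or even size, according to the role of the server on $f$, in uniformly random order. For each such list $\mathbf J$, the server returns $W_f[\mathbf J]$. On the desired edge, the lists at the two ends are coupled as $\mathbf J$ and $\mathbf J\triangle\tau$. No other server is queried.

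The scheme is locally private, and it is decodable by \eqref{eq:xor}. An odd end returns $L$ symbols and an even end returns $L-1=(c_r-1)L$ symbols. An edge with odd end $i$ and even end $j$ thus contributes $(d_i+(c_r-1)d_j)L$ to $\sum_eD_{e,\tau}$. This is $(2c_r-1)L$ for an edge with a leaf, and $2c_rL$ otherwise, which gives the stated rates.

For the converse, let $n\in e$ and $J\subseteq[r]$, and define
\begin{align}
x_{n,e}(J)=H\bigl(A_n\mid(W_f)_{f\ne e},\,W_{e,J},\,\cQ\bigr).
\end{align}
Here, $A_n$ is the answer for any desired index stored at $n$. By local privacy, the value does not depend on that index. Abbreviate $x_{n,e}=x_{n,e}(\emptyset)$, and for $e=\{i,j\}$, put $x_e(J)=x_{i,e}(J)+x_{j,e}(J)$.

Given $\cQ$ and the messages outside $e$, the answers $A_i,A_j$ for the index $(e,\tau)$ determine $W_{e,\tau}$. Hence, for $\tau\notin J$,
\begin{align}
x_e(J)&\ge H(A_i,A_j\mid(W_f)_{f\ne e},W_{e,J},\cQ)\\
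&=L+H(A_i,A_j\mid(W_f)_{f\ne e},W_{e,J\cup\{\tau\}},\cQ)\ \ge\ L+\tfrac12x_e(J\cup\{\tau\}).
\end{align}
By induction, for every $\tau$,
\begin{align}\label{eq:SJ}
x_e(\{\tau\})\ge c_{r-1}L=(2c_r-2)L.
\end{align}

Now fix the desired index $(e,\tau)$, $e=\{i,j\}$. Until \eqref{eq:side}, all information quantities are conditioned on $\cQ$ and on the messages on the edges disjoint from $e$. If $n\in e$ has degree two, let $f_n=\{n,m_n\}$ be its other edge, and put $Y_n=(A_n,A_{m_n})$. If $n$ is a leaf, put $Y_n=A_n$, and let $W_{f_n}$ be a constant.

The graph has no triangle, so each $A_{m_n}$ is a function of $W_{f_n}$, and all answers outside $Y_i,Y_j$ are constant. Thus, $Y_i$ and $Y_j$ are independent given $W_e$, and together they determine $W_{e,\tau}$. It follows that
\begin{align}
I(W_e;Y_i)&\ge I(W_e;Y_i\mid Y_j)\ge I(W_{e,\tau};Y_i\mid Y_j)=L-I(W_{e,\tau};Y_j)\\
&\ge L-I(W_{e,\tau};A_j\mid W_{f_j})=L-x_{j,e}+x_{j,e}(\{\tau\}).
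\end{align}
If $d_i=2$, we also have $H(Y_i\mid W_e)\ge H(A_i\mid W_e)=x_{i,f_i}$, so that
\begin{align}\label{eq:side}
H(Y_i)\ge L-x_{j,e}+x_{j,e}(\{\tau\})+x_{i,f_i}.
\end{align}

The download $D_{e,\tau}$ is at least $H(Y_i)+H(Y_j)$. If $d_i=d_j=2$, adding \eqref{eq:side} to its counterpart for $j$ and using \eqref{eq:SJ} gives
\begin{align}\label{eq:inner}
D_{e,\tau}\ge2c_rL+(x_{i,f_i}-x_{i,e})+(x_{j,f_j}-x_{j,e}).
\end{align}
If $j$ is a leaf, then $d_i=2$ and $H(Y_j)=x_{j,e}$. As $x_{i,e}(\{\tau\})\le x_{i,e}$, \eqref{eq:SJ} gives $x_{j,e}(\{\tau\})\ge(2c_r-2)L-x_{i,e}$. Hence, by \eqref{eq:side},
\begin{align}\label{eq:leaf}
D_{e,\tau}\ge(2c_r-1)L+(x_{i,f_i}-x_{i,e}).
\end{align}
When \eqref{eq:inner} and \eqref{eq:leaf} are summed over the edges, the two differences at each vertex of degree two cancel. For every $\tau$, we obtain $\sum_eD_{e,\tau}\ge2c_rNL$ for the cycle, and $\sum_eD_{e,\tau}\ge(2c_r(N-1)-2)L$ for the path.

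\section{Conclusion}\label{sec:conclusion}
We determined the local PIR capacity of every simple graph, for messages of equal length and a uniform desired index. It suffices for each server to answer one fixed query, made of sums of message symbols, whenever it stores the desired message. Randomized queries, nonlinear answers and coded help from common neighbors cannot increase the rate. We also determined the capacity of complete, cyclic and path multigraphs, and found that coded help does increase the rate of known schemes on complete multigraphs. The capacity of general multigraphs remains open, as does the case in which messages are stored on more than two servers.

\end{document}
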